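# A Short Proof of a Corrected Regret Bound for Multi-Agent Upper Confidence Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-agent upper confidence exploration (MAUCE) is an algorithm for cooperative bandit problems whose reward is a sum of local terms. Bargiacchi et al. (2018) state that its regret after $T$ rounds is at most an explicit logarithmic term plus $\log T+1$. We show that this statement is false, even for independent local rewards, and that no polynomial additive term repairs it. We give a short proof of a corrected statement for the same algorithm. The leading term is unchanged, and $\log T+1$ is replaced by a constant independent of $T$. The proof needs only Hoeffding's inequality for a fixed sample size and the Cauchy–Schwarz inequality. The constant is exponential in the number of local rewards, which cannot be avoided in general. Changing one parameter of the algorithm reduces it to $1$.

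## 1. Introduction

A team of agents has exponentially many joint actions. Often, however, the team's reward is a sum of local rewards that each involve a few agents, so that trying one joint action is informative about many others. MAUCE (Bargiacchi et al., 2018) uses this structure by building an upper confidence bound for each joint action from local sample means and local counts. In the notation of Section 3, Theorem 1 of that paper asserts that the regret satisfies

$$
R_T\le \frac{2N\sigma^2\log(TA)}{\Delta^2}+\log T+1. \tag{1}
$$

The published argument applies Hoeffding's inequality to a sum of local sample means as though their sample sizes were fixed. But the algorithm chooses these sizes after seeing the rewards. For example, toss each of many fair coins until it first shows $0$. The sample means then average about $1-\log 2\approx0.31$ rather than $1/2$. Their total bias grows linearly with the number of coins, while MAUCE's bonus grows only as its square root.

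In this paper we show that MAUCE can produce such a bias. **Inequality (1) is false in general, so we do not prove it as stated.** We prove instead (Section 5) that

$$
R_T\le \frac{2N\sigma^2\log(TA)}{\Delta^2}+\frac{(25/\Delta)^{3\rho}}{A}, \tag{2}
$$

where $\rho$ is the number of local rewards. On every instance, (2) implies (1) once $T$ is large enough. The proof has two short steps, and uses no union bound over joint actions, no martingale and no peeling. Section 6, which is independent of the proof, refutes (1) and shows that an additive term exponential in $\rho$ is necessary.

## 2. Related Work

We know of no earlier correction of (1). The closest analyses concern combinatorial semi-bandits. Combes et al. (2015) study an index of the same shape as MAUCE's, with exploration rate $\log t+4\rho\log\log t$, using a multivariate concentration inequality of Magureanu et al. (2014). Degenne & Perchet (2016) treat a similar rate by multidimensional peeling and the method of mixtures. Both obtain a better dependence on $\Delta$ in the leading term, but neither covers the rate $\log(tA)$. Our Cauchy–Schwarz step appears in the proof of Theorem 3 of Combes et al.

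Our proof follows the plan of the single-agent analysis of Honda (2019), who attributes the technique to Honda & Takemura (2010; 2015). From it we take the charging of rounds to sample counts, and the use of an exponential moment to bound how long the optimal action is underestimated. What we add is to take the worst sample size separately in each group. This gives independent variables whose exponential moments multiply. Kaufmann & Koolen (2021) combine per-arm martingales in a related way.

The bias of adaptively collected sample means is studied by Shin et al. (2019). Jin et al. (2024) observe that multi-agent Thompson sampling tends to resample the overestimated components of the optimal action, and identify this as an obstacle to its analysis. Our second counterexample turns that mechanism into a lower bound for MAUCE.

## 3. Background

**Definition 1.** A *multi-agent multi-armed bandit (MAMAB)* consists of:

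- $m$ agents, where agent $i$ has $A_i$ actions, giving $A=\prod_iA_i$ joint actions $\mathbf a$;
- $\rho$ distinct groups of agents $\mathcal D^1,\dots,\mathcal D^\rho$, with ranges $r_e>0$ such that $\sum_e r_e=1$;
- for each *local action* $j=(e,\mathbf a^e)$, where $\mathbf a^e$ assigns actions to the agents in $\mathcal D^e$, an i.i.d. sequence of rewards in $[0,r_e]$. These sequences are mutually independent.

Playing $\mathbf a$ reveals the next reward of each of its $\rho$ local actions, and the team earns their sum, whose mean is $\mu(\mathbf a)$.

Independence is implicit in the use of Hoeffding's inequality by Bargiacchi et al., and explicit in the definition of Verstraeten et al. (2020). Let $N$ be the number of local actions and let $\sigma^2=\sum_e r_e^2$, so that $1/\rho\le\sigma^2\le1$. Fix an optimal joint action $\mathbf a_*$, and write $\Delta(\mathbf a)=\mu(\mathbf a_*)-\mu(\mathbf a)\le1$. We assume that some action is suboptimal, and let $\Delta$ be the smallest positive gap.

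**Definition 2.** The *regret* of the plays $\mathbf a_1,\dots,\mathbf a_T$ is $R_T=\mathbb E\sum_{t=1}^T\Delta(\mathbf a_t)$.

For a local action $j$ of group $e$, let $r_ex_{j,n}$ be the average of its first $n$ rewards minus their expectation. Thus $|x_{j,n}|\le1$. Hoeffding's inequality (Hoeffding, 1963) states that for fixed $n\ge1$, $v\ge 0$ and either sign,

$$
\Pr(\pm x_{j,n}>v)\le\exp(-2nv^2). \tag{3}
$$

We also use the geometric series: for $v>0$,

$$
\sum_{n\ge1}\exp(-2nv^2)=\frac1{\exp(2v^2)-1}\le\frac1{2v^2}. \tag{4}
$$

## 4. Multi-Agent Upper Confidence Exploration

Let $n_t^e(\mathbf a^e)$ be the number of rewards seen from a local action before round $t$, and let $\hat\mu_t(\mathbf a)$ be the sum of the sample means of the local actions of $\mathbf a$. Given a parameter $B\ge2$, the algorithm plays a maximizer $\mathbf a_t$ of the index

$$
w_t(\mathbf a)=\hat\mu_t(\mathbf a)+c_t(\mathbf a),\qquad
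c_t(\mathbf a)=\sqrt{\frac{\log(tB)}2\sum_{e=1}^\rho\frac{r_e^2}{n_t^e(\mathbf a^e)}}.
$$

The index is infinite if one of these counts is zero. MAUCE is the case $B=A$.

As published, the algorithm begins with all counts zero. We call this a *cold start*. In a *warm start*, one reward of each local action is revealed for free before round $1$. The results of Section 5 hold for both starts and any tie-breaking rule.

## 5. Logarithmic Regret Bound

**Theorem 1.** *For every MAMAB, every $B\ge2$ and every $T\ge1$,*

$$
R_T\le\frac{2N\sigma^2\log(TB)}{\Delta^2}+\frac{(25/\Delta)^{3\rho}}{B}.
$$

*Proof.* Put $\varepsilon=\Delta/25$ and $h=\sigma^2\log(TB)/\Delta^2$. We must show that $R_T\le2Nh+\varepsilon^{-3\rho}/B$. Since $R_T\le T$, we may assume $TB>\varepsilon^{-3\rho}$. Then $\sigma^2\log(TB)\ge3\log25>9$, so $h\ge9/\Delta^2$.

*Step 1: the optimal action.* Let $j_e$ be the local action of $\mathbf a_*$ in group $e$. Writing $u_+=\max(u,0)$, define

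$$
Z_e=\sup_{n\ge1}\,2n\,(-x_{j_e,n}-\varepsilon)_+^2,\qquad Z=\sum_eZ_e .
$$

If $Z_e>z\ge0$, then $-x_{j_e,n}>\varepsilon+v_n$ for some $n$, where $v_n=\sqrt{z/(2n)}$. This requires $v_n\le1$, in which case $v_n\ge v_n^2$ and

$$
2n(\varepsilon+v_n)^2\ge2n\varepsilon^2+(1+2\varepsilon)z .
$$

So (3) and (4) give $\Pr(Z_e>z)\le\exp(-(1+2\varepsilon)z)/(2\varepsilon^2)$, and

$$
\mathbb E\exp(Z_e)=1+\int_0^\infty\exp(z)\Pr(Z_e>z)\,dz\le1+\frac1{4\varepsilon^3}\le\varepsilon^{-3}.
$$

The $Z_e$ are functions of different reward sequences, so they are independent and $\mathbb E\exp(Z)\le\varepsilon^{-3\rho}$.

Whatever positive values the counts $n_e=n_t^e(\mathbf a_*^e)$ take, Cauchy–Schwarz gives

$$
\mu(\mathbf a_*)-\hat\mu_t(\mathbf a_*)
\le\sum_er_e\Big(\varepsilon+\sqrt{\frac{Z_e}{2n_e}}\Big)
\le\varepsilon+\sqrt{\frac Z2\sum_e\frac{r_e^2}{n_e}} .
$$

A zero count makes the index infinite, so in all cases

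$$
w_t(\mathbf a_*)\ge\mu(\mathbf a_*)-\varepsilon\quad\text{whenever } t\ge\exp(Z)/B. \tag{5}
$$

*Step 2: the played action.* For a local action $j$ and an integer $n\ge0$, call $(j,n)$ *bad* if $n\le h$ or $x_{j,n}>\Delta/4$. By (3) and (4), the expected number of bad pairs is at most

$$
N(h+1+8/\Delta^2)\le2Nh .
$$

A round *uses* $(j,n)$ if it plays $j$ when the count of $j$ is $n$. No pair is used twice. If a round $t\le T$ uses no bad pair, then

$$
w_t(\mathbf a_t)\le\mu(\mathbf a_t)+\frac\Delta4+\sqrt{\frac{\sigma^2\log(TB)}{2h}}
=\mu(\mathbf a_t)+\frac\Delta4+\frac\Delta{\sqrt2}.
$$

If also $t\ge\exp(Z)/B$, then (5) and $w_t(\mathbf a_t)\ge w_t(\mathbf a_*)$ give

$$
\Delta(\mathbf a_t)\le\Big(\frac1{25}+\frac14+\frac1{\sqrt2}\Big)\Delta<\Delta,
$$

so $\mathbf a_t$ is optimal. The number of suboptimal rounds is therefore at most the number of bad pairs plus $\exp(Z)/B$. Each such round costs at most $1$, and taking expectations completes the proof. ∎

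**Corollary 1.** *MAUCE satisfies (2). It satisfies (1) whenever $A(\log T+1)\ge(25/\Delta)^{3\rho}$.*

*Proof.* Take $B=A$. ∎

A different choice of $B$ removes the exponential term.

**Corollary 2.** *Suppose that $A_i\le k$ and $|\mathcal D^e|\le d$ for all $i$ and $e$. Let $B=(25/\delta)^{3\rho}$, where either $0<\delta\le\Delta$ or $\delta=T^{-1/2}$. Then*

$$
R_T\le\frac{2\rho\sigma^2k^d\,\big(\log T+3\rho\log(25/\delta)\big)}{\Delta^2}+1 .
$$

*Proof.* If $\delta\le\Delta$, use Theorem 1 and $N\le\rho k^d$. If $\delta=T^{-1/2}>\Delta$, the right side exceeds $T$, because $\rho\sigma^2\ge1$. ∎

The choice $\delta=T^{-1/2}$ requires no knowledge of the gaps. Since $\rho\le m^d$, the bound is polynomial in the number of agents for fixed $d$. For equal ranges $\rho\sigma^2=1$, and it is linear in the number of groups.

## 6. Counterexamples

Throughout this section $B=A$. The first example refutes (1) for the published algorithm under every tie-breaking rule. The second shows that the failure persists when initialization is free.

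### 6.1. One Large Group

Take $m\ge5$ agents with actions $\{0,1\}$. The groups are all sets of four agents and the set of all agents, so $\rho=\binom m4+1$. Each group has range $1/\rho$, and deterministically pays $1/\rho$ times the fraction of its members that play $1$. Then $\mu(\mathbf a)$ is the fraction of all agents that play $1$. Moreover, $\Delta=1/m$, $\sigma^2=1/\rho$ and $N\le A+16\rho$.

From a cold start, a joint action has infinite index exactly when it has not yet been played. The first $A=2^m$ rounds therefore play each joint action once, and $R_A=A/2$. The right side of (1) at $T=A$ is at most

$$
\frac{4m^3(A+16\rho)}{\rho}+m+1=O(A/m).
$$

So (1) fails for large $m$.

### 6.2. Adaptively Tossed Coins

**Theorem 2.** *Let $q$ exceed a sufficiently large absolute constant, let $3\le b\le q/2$, and put $M=\binom qb$ and $s_0=\binom{q-1}{b-1}$. There is a MAMAB with $q+1$ two-action agents, $\rho=2M+1$ groups of size at most $b+1$, a unique optimal action, $N\le4M^2$ and $\Delta\ge M^{-11}$, on which MAUCE has*

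$$
R_T\ge T\Delta/3\qquad\text{whenever }\log(TA)\le s_0/4000 .
$$

*This holds from a warm start with any tie-breaking, and from a cold start with a suitable tie-breaking among infinite indices.*

*Proof. The instance.* Number the agents $0,1,\dots,q$. Write a joint action as $(y,S)$, where $y\in\{0,1\}$ is the action of agent $0$ and $S\subseteq[q]$ is the set of other agents that play $1$. Call the $b$-subsets of $[q]$ *blocks*, and put $\eta=M^{-3}$. There is one group $\{0\}$, and there are two groups for each block $G$:

| Group | Range | Reward |
|---|---|---|
| $\{0\}$ | $M^7$ | $M^7-(1-y)M^6$ |
| $G$ | $1$ | a fair $\{0,1\}$ coin if $G\subseteq S$; otherwise $1-\eta$ |
| $G\cup\{0\}$ | $3/2$ | $3y/2$ if $G\subseteq S$; $y$ if $G\cap S=\emptyset$; otherwise $0$ |

Dividing all rewards and ranges by $M^7+5M/2\le M^8$ normalizes the instance without changing the algorithm's choices. We work in the units of the table.

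When $y=1$, the two groups of a block together have mean $2$ if $G\subseteq S$, and at most $2-\eta$ otherwise. Choosing $y=0$ loses at least $M^6$. So $(1,[q])$ is the unique optimum, and the normalized gap is at least $\eta/M^8=M^{-11}$. Also $N=2+3M2^b\le4M^2$, because $2^b\le(q/b)^b\le M$.

From a cold start, begin by playing the $2M$ actions $(y,G)$ with $G$ a block. Each has infinite index when played, through the group $G\cup\{0\}$. Since $q\ge2b$, these plays cover all local actions. They toss each coin $n_0=2$ times, whereas a warm start tosses each coin $n_0=1$ times. After either start, all deterministic rewards are known exactly.

*A likely event.* Let $\tau_G$ be the least $n\ge n_0$ such that the first $n$ tosses of coin $G$ include a $0$. Let $U_G$ and $Y_G$ be the averages of its first $n_0$ and first $\tau_G$ tosses, respectively. For $n>n_0$, the event $\tau_G=n$ has probability $2^{-n}$, and on it $U_G=1$ and $Y_G=1-1/n$. Hence $Y_G\le U_G$, $\mathbb E\tau_G\le5/2$, and

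$$
\mathbb EY_G=\frac12-\sum_{n>n_0}\frac{2^{-n}}n\le\frac12-\frac1{24}-\frac1{64}<\frac12-\frac1{20}.
$$

Consider the event

$$
\sum_G\tau_G\le3M,\qquad \sum_G\big(Y_G-\tfrac12\big)\le-\frac M{20},\qquad \sum_G\big(U_G-\tfrac12\big)\le-1. \tag{6}
$$

As $M\to\infty$, the first two conditions have probability tending to $1$ by the law of large numbers. The third has probability tending to $1/2$ by the central limit theorem. So (6) has probability at least $1/3$, and we assume from now on that it holds.

Call coin $G$ *live* if it has been tossed fewer than $\tau_G$ times, and *dead* otherwise. We show by induction that every play $(y,S)$ after the start and up to round $T$ satisfies:

- **(a)** If $y=0$, it tosses no dead coin, and it tosses a live coin if one exists.
- **(b)** If $y=1$, then $S=\emptyset$.

The optimum is then never played, which proves the theorem.

*Preparing the inductive step.* Fix a round $t$, drop the subscript $t$, and put $L=\log(tA)$. Thus $1\le L\le s_0/4000\le M$. Let $p_G$ be the current sample mean of coin $G$, and let $H=\sum_G(p_G-\frac12)$.

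By induction, no dead coin has been tossed again. So $p_G=U_G=1$ for a live coin, and $p_G=Y_G\le1-1/(3M)$ for a dead one. By (6), $H\le-1$, and $H\le-M/20$ if all coins are dead.

If $G\cap S\ne G\cap S'$ for exactly $s$ blocks $G$, then

$$
\big|c(y,S)^2-c(y,S')^2\big|\le\frac L2\Big(1+\frac94\Big)s\le2Ls. \tag{7}
$$

In particular, $c(y,S)\ge M^6$ implies $c(y,S)-c(y,S')\le2LM/M^6<\eta$. The played action $(y,S)$ maximizes the index, so it satisfies

$$
c(y,S)\ge M^6\ \Longrightarrow\ \hat\mu(y,S)>\hat\mu(y,S')-\eta\ \text{ for all }S'. \tag{8}
$$

Finally, the table gives

$$
M^6\le\hat\mu(1,S)-\hat\mu(0,S)\le M^6+3M/2. \tag{9}
$$

*Proof of (a).* If $(0,S)$ is played, then $c(0,S)\ge M^6$ by (9), so (8) applies. We have

$$
\hat\mu(0,S)-\hat\mu(0,\emptyset)=\sum_{G\subseteq S}(p_G-1+\eta).
$$

A dead coin inside $S$ would make this at most $M\eta-1/(3M)<-\eta$, contradicting (8). If some coin $G$ is live, then $\hat\mu(0,G)-\hat\mu(0,\emptyset)=\eta$. So (8) with $S'=G$ shows that the displayed sum is positive. It is therefore nonempty, and a live coin is tossed.

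*Proof of (b).* Suppose that $(1,S)$ is played with $S\neq\emptyset$. Let $I$, $O$ and $X$ count the blocks that lie inside $S$, lie outside $S$, and are split by $S$, respectively. Put $s=I+X\ge s_0$. From the table,

$$
D:=\hat\mu(1,S)-\hat\mu(1,\emptyset)=\sum_{G\subseteq S}\big(p_G-\tfrac12\big)-X+\eta I .
$$

If $|S|\le q/2$, then

$$
I=\binom{|S|}b\le\binom{|S|}{b-1}(q-|S|)\le X,
$$

so $D\le I/2-X+\eta M\le-s/4+\eta M$. If $|S|>q/2$, then symmetrically $O\le X$. The sum in $D$ is then at most $H+(O+X)/2\le H+X$, so $D\le H+\eta M$. In both cases,

$$
D\le\max(-s/4,\,H)+M^{-2}. \tag{10}
$$

Suppose first that some coin is live. The start gave the local action $y=0$ of group $\{0\}$ a count of at most $M$. By (a) and (6), it has been played at most $3M$ times since. Hence $c(0,S)\ge M^7/\sqrt{8M}$. Comparing the indices of $(1,S)$ and $(0,S)$ with (9) gives

$$
c(1,S)\ge M^7/\sqrt{8M}-M^6-3M/2\ge M^6 .
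$$

Now (8) gives $D>-\eta$, whereas (10) gives $D\le-1+M^{-2}$, a contradiction.

Suppose instead that all coins are dead. Then $H\le-M/20\le-s/20$, so (10) gives $D\le-s/40$. By (7) and $L\le s/4000$,

$$
c(1,S)-c(1,\emptyset)\le\sqrt{2Ls}\le s/\sqrt{2000}<s/40 .
$$

Thus $(1,\emptyset)$ has a strictly larger index than $(1,S)$, again a contradiction. ∎

### 6.3. Consequences

Take the largest $T$ allowed by Theorem 2. Since $s_0\ge\binom{q-1}2$, while $\log A$ and $\log M$ are $O(q)$, the regret is $\exp(\Omega(s_0))$. Every fixed polynomial in $N$, $A$, $1/\Delta$ and $\log T$ is only $\exp(O(q))$. Adding such a polynomial to (1) therefore cannot make it true.

For $b=3$, all groups have at most four agents and the regret is $\exp(\Omega(m^2))$. So Corollary 1 of Bargiacchi et al. (2018), which asserts a polynomial bound for groups of bounded size, also fails.

For even $q$ and $b=q/2$, we have $s_0=M/2$, and the regret is $\exp(\Omega(\rho))$. On these instances the leading term of (2) is polynomial in $\rho$, and its additive term is $\exp(O(\rho\log\rho))$. The exponent of that term is thus optimal on this family up to a factor $O(\log\rho)$.

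## 7. Conclusion

The published regret bound for MAUCE does not hold at all horizons, but its leading term is valid and has a short elementary proof. One random variable per group controls every sample size the algorithm might choose, and a counting argument handles the rest. The resulting additive constant is exponential in the number of groups, as it must be in general for the unmodified algorithm. Replacing $A$ in the bonus by a suitable $B$ restores a polynomial guarantee. Our counterexamples have many more groups than agents, and we leave open whether (1) holds on coordination graphs of small bounded degree.
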